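# Agnostic Policy Learning in Contextual MDPs: How Many Episodes per Context?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning the best policy in a class $\Pi$ for a contextual MDP whose dynamics and rewards depend arbitrarily on the context. With one episode per context, the sample complexity is exponential in the horizon. We determine what changes when each context may be played $m$ times. For $K$ state-action pairs and accuracy $\epsilon$, we show that $\exp(\tilde O(K/(m\epsilon)))\cdot O(\epsilon^{-2}\log|\Pi|)$ contexts suffice. The exponent is optimal up to a logarithm when $\epsilon$ is constant or $m\epsilon\ge\sqrt K$, and the threshold for polynomial sample complexity is $m=\tilde\Theta(K/\epsilon)$. At this threshold, $\tilde O(K\epsilon^{-2}\log|\Pi|)$ episodes suffice in total, which is optimal already for contextual bandits. The upper bounds extend to factored MDPs.

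**Keywords:** Reinforcement Learning, Contextual MDP, Agnostic Learning, Sample Complexity

## 1 Introduction

A contextual Markov decision process (CMDP) assigns an MDP to each member of a large population. For example, a tutoring system may use the same states and actions for all students, while each student responds differently. Existing polynomial guarantees assume that a known function class describes how the dynamics depend on the context. For human responses, such a class may be hard to find.

Agnostic policy learning avoids this assumption and competes with the best policy in a given class. In general its cost is exponential in the horizon. Krishnamurthy, Li and Sekhari (2025) ask which forms of access to the environment remove this cost.

CMDPs offer a mild form of extra access, since a student usually stays for several sessions. If the stay is long enough to learn the student's MDP, the problem is easy. We ask how short it can be, and what each additional session buys.

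**Our contributions.** We answer the question of access for CMDPs with repeated episodes. We give an algorithm for every number $m$ of episodes per context, and a lower bound that locates the threshold at $m=\tilde\Theta(K/\epsilon)$. For small $\epsilon$, this is too few episodes to estimate even one policy's value in one context. Nevertheless, the total number of episodes can match the contextual bandit rate, with no further dependence on the horizon. Table 1 summarizes the results.

| Result | Episodes per context | Contexts | Total episodes |
|---|---|---|---|
| Importance sampling (known) | $1$ | $\lvert A\rvert^H\epsilon^{-2}$ | $\lvert A\rvert^H\epsilon^{-2}$ |
| Learning each context separately | $\mathrm{poly}(K,H)\,\epsilon^{-2}$ | $\epsilon^{-2}$ | $\mathrm{poly}(K,H)\,\epsilon^{-4}$ |
| Theorem 2 | at most $K\epsilon^{-1}$ | $\epsilon^{-2}$ | $K\epsilon^{-2}$ |
| Theorem 6 | any $m$ | $e^{\tilde O(K/(m\epsilon))}\epsilon^{-2}$ | $m\,e^{\tilde O(K/(m\epsilon))}\epsilon^{-2}$ |
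| Theorem 10 (lower bound) | $m\ge\sqrt K/\epsilon$, or any $m$ for constant $\epsilon$ | $e^{\Omega(K/(m\epsilon))}$ | $e^{\Omega(K/(m\epsilon))}$ |

*Table 1: Upper bounds omit a factor $\log|\Pi|$ and other logarithms.*

Our starting point is the method of Levy and Mansour (2022). They require accuracy only on average over contexts, send whatever is hard to reach to a sink, and correct for the probability of obtaining a sample so that contexts remain unbiased. Their correction requires known dynamics. For unknown context-dependent dynamics they assume realizability instead. We give two ways to make the correction exact without knowing or modeling the dynamics.

## 2 Related Work

**Contextual reinforcement learning.** CMDPs are due to Hallak et al. (2015). Modi et al. (2018) treat smooth and linear dependence on the context. General function classes are treated by Levy and Mansour (2022), Qian et al. (2024) and Levy et al. (2026), all with realizable dynamics. Brunskill and Li (2013) use repeated interaction with each task, assuming finitely many well-separated MDPs.

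**Agnostic policy learning.** Kearns et al. (1999) give bounds logarithmic in $|\Pi|$ and exponential in $H$. Ng and Jordan (2000) avoid the exponential by controlling a simulator's randomness. Jia et al. (2023) restrict the policy class, and Krishnamurthy et al. (2025) study resets to intermediate states. Our class is arbitrary, and every episode begins at the start state.

**Changing dynamics.** Tian et al. (2021) prove an exponential lower bound when the dynamics change in every episode. Known ways around it bound the total corruption (Jin et al., 2023) or the number of affected steps (Schlisselberg et al., 2026). Neither restriction holds here. Dynamic regret bounds (Wei and Luo, 2021) give error of order $1/\sqrt m$, as does reward-free exploration of each context (Jin et al., 2020). These are the best guarantees with polynomially many contexts that we know how to derive from earlier work.

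**Tools.** Building trajectories from stored transitions appears in Fonteneau et al. (2013), Mandel et al. (2016) and Wang et al. (2020). Quantiles of visit counts are used by Li et al. (2021), and randomized truncation by Rhee and Glynn (2015). Conditional importance sampling is studied by Rowland et al. (2020) and Liu et al. (2020). We condition on a statistic of a whole batch, and bound the weights using the direct-sum property of information (see Bar-Yossef et al., 2004). Our lower bound develops the parity constructions of Abbasi-Yadkori et al. (2013) and Tian et al. (2021).

## 3 Preliminaries and Notations

**Markov decision process.** There is a finite action set $A$, a horizon $H$ and a start state $s_0$. States lie in $Y^d$ for a finite set $Y$. The dynamics are given by $K$ unknown distributions $(\theta_x)_{x\in X}$ over $Y$, called *rows*:
$$P_h(s'\mid s,a)=\prod_{i=1}^d\theta_{x_{h,i}(s,a)}(s'_i).$$
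The maps $x_{h,i}$ into $X$ are known. An episode therefore makes $dH$ draws, and the learner sees the row and outcome of each draw.

A layered tabular MDP has $d=1$ and $K=|S||A|$, where $S$ contains the states of all layers. A time-homogeneous MDP shares rows between layers, so $K$ does not grow with $H$. In a factored MDP, $K$ can be exponentially smaller than the number of states.

**Rewards.** The return $R(\tau)\in[0,1]$ is a known function of the trajectory $\tau$, and the loss is $\ell(\tau)=1-R(\tau)$. This covers tabular MDPs with unknown per-step rewards in $[0,1]$. Randomly round each reward to a bit, append it to the next state, and let $R$ average the bits. This leaves $K$ unchanged and divides values by $H$.

**Contextual MDP.** Contexts are drawn from an unknown distribution $\mathcal D$. Each context $c$ has its own rows $\theta^c$, and the map $c\mapsto\theta^c$ is arbitrary.

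**Policy and value.** A policy maps a context and the history within an episode to an action. The class $\Pi$ is finite, with $|\Pi|\ge2$. Let $L_c(\pi)$ be the expected loss of $\pi$ in context $c$, and let $L(\pi)=\mathbb E_{c\sim\mathcal D}L_c(\pi)$. We write $\langle p,f\rangle=\sum_\pi p(\pi)f(\pi)$.

**Learning objective.** In each of $N$ rounds, the learner receives an independent context and plays at most $m$ episodes in it. It then outputs a policy $\hat\pi$. For $\epsilon\in(0,1/4]$, it is an *$\epsilon$-learner* if, on every instance,
$$\mathbb E\,L(\hat\pi)\le\min_{\pi\in\Pi}L(\pi)+\epsilon .$$
Our algorithms output a member of $\Pi$, while our lower bounds allow any output. The algorithms use the context only to evaluate policies, so they also apply to hidden contexts.

**Tapes.** For a fixed context, give each row $x$ an independent tape $\omega_x$ of $mdH$ independent draws from $\theta_x$. Consider a process that reads each tape in order and chooses the next tape using its past and independent randomness. Given that past, each new entry has the law of its row. Episodes can therefore be generated from the tapes.

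**Optimistic estimates.** Suppose a procedure receives a context $c$ and a full-support distribution $p$ over $\Pi$, plays some episodes, and returns $Z:\Pi\to[0,\infty)$. It is a *$(b,v)$-estimate* if, for all $c$ and $p$,
$$\mathbb E Z(\pi)\le L_c(\pi)\ \ \forall\pi,\qquad
\mathbb E\langle p,Z\rangle\ge\langle p,L_c\rangle-b,\qquad
\mathbb E\langle p,Z^2\rangle\le v .$$

The usual exponential-weights analysis (Auer et al., 2002) gives the following reduction. See Appendix A.

**Lemma 1.** *An $(\epsilon/2,v)$-estimate yields an $\epsilon$-learner with $N=\lceil8v\ln|\Pi|/\epsilon^2\rceil$ contexts.*

## 4 Many Episodes per Context

We begin at the threshold, where a simple estimate attains the optimal number of episodes.

**Our approach.** We record the outcomes of real episodes and use them to simulate one episode of every policy. A simulation that runs out of data moves to a sink with loss zero. One simulated episode is noisy, but this noise averages out across contexts. Only the sink creates bias, and its probability decays roughly as $K/m$.

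Most simulations finish using few real episodes. We therefore stop collecting data at a random time and correct for stopping. The correction is exact because it depends only on the learner's own coin.

**Algorithm overview.** Let $w_t=\min\{1,K/t\}$ for $1\le t\le m$.

> **Algorithm 1: REPLAY$(c,p)$**
> 1. Draw $J\in\{1,\dots,m\}$ with $\mathbb P[J\ge t]=w_t$.
> 2. Play $J$ episodes with independent policies $\sigma_1,\dots,\sigma_J\sim p$. Append each outcome to the tape of its row.
> 3. For each $\pi\in\Pi$, simulate one episode, reading every tape from its beginning.
> 4. If the simulation needs a missing entry, set $Z(\pi)=0$.
> 5. Otherwise let $\tau^\pi$ be its trajectory, and let $t(\pi)$ be the least $t$ such that the first $t$ real episodes supply every entry it used. Set $Z(\pi)=\ell(\tau^\pi)/w_{t(\pi)}$.

**Theorem 2.** *Let $m$ be the least positive integer with $K(1+\ln m)/m\le\epsilon/2$, and let $\Lambda=1+\ln m$. Thus $m=O(\frac K\epsilon\log\frac K\epsilon)$. There is an $\epsilon$-learner that uses $N=\lceil24\Lambda^2\ln|\Pi|/\epsilon^2\rceil$ contexts and at most $m$ episodes in each. Its expected total number of episodes is at most*
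$$K\Lambda N=O\!\left(\frac{K\log|\Pi|}{\epsilon^2}\log^3\frac K\epsilon\right).$$

**Analysis outline.** Define $\tau^\pi$ using the complete tapes. Define $t(\pi)$ as though all $m$ real episodes were played, with $t(\pi)=\infty$ if they do not suffice. We first bound the probability that a typical policy needs many episodes.

**Lemma 3.** *Let $\sigma\sim p$ be independent of everything else. For $1\le t\le m$,*
$$\mathbb P[t(\sigma)>t]\le K(1+\ln t)/t.$$

This tail bound controls both the bias and the second moment.

**Lemma 4.** *REPLAY is a $(K\Lambda/m,\,3\Lambda^2)$-estimate, and $\mathbb EJ\le K\Lambda$.*

Lemmas 1 and 4 give Theorem 2. The proofs are in Appendix B.

**Misspecified models.** Repeated episodes also remove realizability from model-based learning.

**Corollary 5.** *Let $\mathcal F$ be a finite class of CMDPs, with losses $L^f_c$ for $f\in\mathcal F$. Put*
$$\alpha=\min_{f\in\mathcal F}\mathbb E_c\max_\pi|L_c^f(\pi)-L_c(\pi)|,$$
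*where the maximum is over all policies. In expectation, $\tilde O(K\log|\mathcal F|/\epsilon^2)$ episodes suffice to come within $2\alpha+\epsilon$ of the unrestricted optimum.*

*Proof.* Let $\Pi$ contain, for each $f$, a policy that is optimal for $f$ in every context. In context $c$, its true suboptimality is at most $2\max_\pi|L_c^f(\pi)-L_c(\pi)|$. Apply Theorem 2. ∎

## 5 Few Episodes per Context

We now allow any $m$. When $m\ll K$, almost every simulation in REPLAY may reach the sink. Dividing by the probability of finishing is not possible, since that probability depends on the unknown dynamics. Keeping only the completed simulations would bias the distribution of contexts.

**Our approach.** We play $m$ independent policies and retain only the pooled transition counts. These counts have two useful properties. First, given the counts, the law of the batch does not depend on the dynamics, so conditional importance weights can be computed exactly. Second, the counts reveal only $\tilde O(K)$ bits about all $m$ policies together, and hence $\tilde O(K/m)$ bits about any one of them. This keeps the weights small for most policies. The remaining policies go to the sink.

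**Algorithm overview.** Set
$$I_0=\frac{K\ln(1+mdH)}m,\qquad B=\exp(1+2I_0/\epsilon).$$

> **Algorithm 2: POOL$(c,p)$**
> 1. Draw independent policies $\sigma_1,\dots,\sigma_m\sim p$. Play them to obtain $\tau_1,\dots,\tau_m$.
> 2. Let $T(x,y)$ count the draws from row $x$ with outcome $y$ in the whole batch.
> 3. For each $\pi\in\Pi$, compute
> $$\rho(\pi)=\frac{\mathbb P[\sigma_1=\pi\mid T]}{p(\pi)},\qquad
> \bar Z(\pi)=\frac{\mathbb E[\mathbb I[\sigma_1=\pi]\,\ell(\tau_1)\mid T]}{p(\pi)}.$$
> 4. Return $Z(\pi)=\bar Z(\pi)\,\mathbb I[\rho(\pi)\le B]$.

**Theorem 6.** *For every $m\ge1$, there is an $\epsilon$-learner that plays $m$ episodes per context and uses*
$$N=\left\lceil\frac{8e\ln|\Pi|}{\epsilon^2}\exp\!\left(\frac{2K\ln(1+mdH)}{m\epsilon}\right)\right\rceil$$
*contexts. The episodes of a context can be played in parallel.*

**Analysis outline.** The first two lemmas state the two properties of the counts.

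**Lemma 7.** *The quantities $\rho$ and $\bar Z$ can be computed from $c$, $p$ and $T$, without knowing $\theta^c$.*

**Lemma 8.** *The mutual information satisfies $I(\sigma_1;T)\le I_0$.*

The information bound limits the probability of the sink.

**Lemma 9.** *POOL is an $(\epsilon/2,B)$-estimate.*

Lemmas 1, 7 and 9 give Theorem 6. The proofs are in Appendix C.

## 6 Lower Bounds

**Our approach.** We hide a parity across $k$ blocks of layers. An episode can inspect only one bit in each block, and enters the blocks only with probability $4\epsilon$. Blocks whose length is a large multiple of $m\epsilon$ then remain at least half unseen. The learner gains nothing unless it sees all $k$ relevant bits in one context.

**Theorem 10.** *Let $H\ge4$, $m\ge1$ and $\epsilon\in(0,1/4]$. Define*
$$r=\min\left\{m,\ \max\{\lceil22m\epsilon\rceil,\lceil\sqrt H\rceil\}\right\},\qquad
k=\left\lfloor\frac{H-2}{2r}\right\rfloor .$$
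*There is a class with $\ln|\Pi|\le H$ and a family of layered tabular CMDPs, with two actions and at most five states per layer, on which every $\epsilon$-learner needs $N\ge2^k/10-1$ contexts.*

This family has $K=\Theta(H)$. If $\epsilon$ is constant or $m\epsilon\ge\sqrt K$, then $r=O(m\epsilon)$. The exponent in Theorem 6 is therefore optimal up to its logarithmic factor in these ranges.

**Corollary 11.** *Suppose $1/\epsilon$ is at most polynomial in $K$. In the worst case, learning with $\mathrm{poly}(K,H,1/\epsilon,\log|\Pi|)$ contexts requires $m=\Omega(K/(\epsilon\log K))$. It is always possible with $m=O(K\log K/\epsilon)$.*

*Proof.* In Theorem 10, a polynomial $N$ forces $k=O(\log H)$, and hence $r=\Omega(H/\log H)$. For large $H$ this exceeds $\lceil\sqrt H\rceil$, so $\lceil22m\epsilon\rceil\ge r$. The upper bound is Theorem 2. ∎

A standard bandit argument shows that the total in Theorem 2 is also optimal up to logarithms.

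**Proposition 12.** *For $K\ge2$, $n\ge1$ and $\epsilon\le1/20$, there is a problem with $H=1$, $K$ rows and $|\Pi|=K^n$ on which every $\epsilon$-learner needs $\Omega(nK/\epsilon^2)$ expected episodes, for every $m$.*

Theorem 10 and Proposition 12 are proved in Appendix D.

## 7 Discussion

About $K/\epsilon$ episodes per context replace all assumptions on how the MDP depends on the context, and substantially fewer do not.

Our results concern sample complexity. Both learners enumerate $\Pi$, and POOL evaluates sums with exponentially many terms. Two statistical gaps also remain. The exponents in Theorems 6 and 10 differ by a logarithm. When $\epsilon$ is small and $m\epsilon<\sqrt K$, we prove that at least $2^{\Omega(\sqrt K)}$ contexts are needed, but we do not determine the exponent.

## Appendix A. From Estimates to a Policy

*Proof of Lemma 1.* Set $\eta=\sqrt{2\ln|\Pi|/(Nv)}$. In round $j$, run the estimate on context $c_j$ with
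$$p_j(\pi)\propto\exp\Big(-\eta\sum_{i<j}Z_i(\pi)\Big),$$
and call its output $Z_j$. At the end, draw $\hat\pi$ from $N^{-1}\sum_jp_j$.

For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. Hence, for every $\pi$,
$$-\ln|\Pi|-\eta\sum_jZ_j(\pi)
\le\sum_j\ln\langle p_j,e^{-\eta Z_j}\rangle
\le-\eta\sum_j\langle p_j,Z_j\rangle+\frac{\eta^2}2\sum_j\langle p_j,Z_j^2\rangle .$$
The first inequality holds because the middle sum telescopes to the logarithm of the average final weight.

Take expectations, applying the three properties of the estimate conditionally on $c_j$ and the past. Since $c_j$ is independent of $p_j$, we obtain
$$\mathbb EL(\hat\pi)-L(\pi)\le\frac\epsilon2+\frac{\ln|\Pi|}{\eta N}+\frac{\eta v}2
=\frac\epsilon2+\sqrt{\frac{2v\ln|\Pi|}N}\le\epsilon .\qquad∎$$

## Appendix B. Many Episodes per Context

Fix $c$ and $p$. Draw the tapes, the policies $\sigma_1,\dots,\sigma_m$ and the budget $J$ independently. The $m$ potential real episodes consume the tapes consecutively, so they are independent and identically distributed.

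Each $\tau^\pi$ reads the same tapes from the beginning, and has the law of an episode of $\pi$. The pair $(\tau^\pi,t(\pi))$ is independent of $J$. The algorithm's simulation finishes exactly when $t(\pi)\le J$.

### B.1 The Probability of the Sink

*Proof of Lemma 3.* The case $t=1$ is trivial, so let $t\ge2$. Let $D_x$ count the draws from row $x$ in $\tau^\sigma$, and let $D_{x,i}$ count them in real episode $i$. These variables have the same marginal law, and $D_{x,1},\dots,D_{x,t}$ are independent. We do not need $D_x$ to be independent of them.

If $t(\sigma)>t$, then some row satisfies
$$D_x>\sum_{i\le t}D_{x,i}\ge\max_{i\le t}D_{x,i}.$$
Fix $x$, put $\beta=(\ln t)/t$, and let $q$ be the least nonnegative integer with $\mathbb P[D_x>q]\le\beta$. Then $\mathbb P[D_x\ge q]\ge\beta$. Therefore
$$\mathbb P\Big[D_x>\max_{i\le t}D_{x,i}\Big]
\le\mathbb P[D_x>q]+\mathbb P\Big[\max_{i\le t}D_{x,i}<q\Big]
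\le\beta+(1-\beta)^t\le\frac{1+\ln t}t .$$
A union bound over the $K$ rows finishes the proof. ∎

### B.2 Bias, Second Moment and Cost

*Proof of Lemma 4.* Averaging over $J$ gives
$$\mathbb EZ(\pi)=\mathbb E\big[\ell(\tau^\pi)\,\mathbb I[t(\pi)\le m]\big]\le L_c(\pi).$$
Averaging also over $\pi\sim p$ and using Lemma 3,
$$\langle p,L_c\rangle-\mathbb E\langle p,Z\rangle\le\mathbb P[t(\sigma)>m]\le K\Lambda/m .$$

Since $1/w_t\le1+t/K$ and $\sum_{t\le m}1/t\le\Lambda$,
$$\mathbb E\langle p,Z^2\rangle
\le\sum_{t=1}^m\frac{\mathbb P[t(\sigma)=t]}{w_t}
\le1+\frac1K\sum_{t=0}^{m-1}\mathbb P[t(\sigma)>t]
\le1+\frac{1+K\Lambda^2}K\le3\Lambda^2 .$$
Finally, $\mathbb EJ=\sum_{t\le m}w_t\le K\Lambda$. ∎

## Appendix C. Few Episodes per Context

Fix $c$ and $p$, and write $\theta=\theta^c$.

### C.1 Computing the Weights

*Proof of Lemma 7.* Say that $\pi$ *agrees* with $\tau$ if, in context $c$, it selects the recorded action after every prefix of $\tau$. The probability of a batch $((\pi_i,\tau_i))_{i\le m}$ with count table $T$ is
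$$\prod_{x,y}\theta_x(y)^{T(x,y)}\ \cdot\ \prod_{i=1}^mp(\pi_i)\,\mathbb I[\pi_i\text{ agrees with }\tau_i],$$
where $0^0=1$. The first factor is the same for every batch with this table, and it is positive for the observed table.

The conditional law given $T$ is therefore proportional to the second factor, on the finite set of batches with table $T$. The learner knows both this set and this factor. ∎

### C.2 The Information in the Counts

*Proof of Lemma 8.* Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$, and let $\mathsf H$ denote entropy. The policies are independent, and conditional entropy is subadditive. Thus
$$I(\boldsymbol\sigma;T)=\sum_i\mathsf H(\sigma_i)-\mathsf H(\boldsymbol\sigma\mid T)
\ge\sum_iI(\sigma_i;T)=m\,I(\sigma_1;T),$$
where the last equality follows from symmetry.

Generate the batch from tapes $\omega$ independent of $\boldsymbol\sigma$. Let $\nu_x$ be the number of entries read from tape $x$. The table $T$ is a function of $(\omega,\nu)$, and each $\nu_x$ lies in $\{0,\dots,mdH\}$. Hence
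$$I(\boldsymbol\sigma;T)\le I(\boldsymbol\sigma;\omega,\nu)
=I(\boldsymbol\sigma;\nu\mid\omega)\le\mathsf H(\nu)\le K\ln(1+mdH).$$
Combining the two displays proves the lemma. ∎

### C.3 Bias and Second Moment

*Proof of Lemma 9.* The tower rule gives $\mathbb E\bar Z(\pi)=L_c(\pi)$, so $\mathbb EZ(\pi)\le L_c(\pi)$.

Since $0\le\bar Z\le\rho$, we have $Z^2\le B\bar Z$. It follows that $\mathbb E\langle p,Z^2\rangle\le B$.

For the bias, note that
$$\langle p,L_c\rangle-\mathbb E\langle p,Z\rangle
=\mathbb E\langle p,\bar Z\,\mathbb I[\rho>B]\rangle
\le\mathbb E\langle p,\rho\,\mathbb I[\rho>B]\rangle .$$
Let $\varphi(u)=u\ln u-u+1$. This function is nonnegative, and $\varphi(u)\ge u(\ln B-1)$ for $u>B$. Since $\langle p,\rho\rangle=1$,
$$I(\sigma_1;T)=\mathbb E\langle p,\rho\ln\rho\rangle
=\mathbb E\langle p,\varphi(\rho)\rangle
\ge(\ln B-1)\,\mathbb E\langle p,\rho\,\mathbb I[\rho>B]\rangle .$$
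By Lemma 8, the bias is at most $I_0/(\ln B-1)=\epsilon/2$. ∎

## Appendix D. Lower Bounds

### D.1 Proof of Theorem 10

The claim is trivial when $k=0$, so assume $k\ge1$.

**The MDP.** The actions are $0$ and $1$. Each intermediate layer has an idle state and four states $(b,f)$, where $b$ is a bit and $f\in\{\text{armed},\text{spent}\}$. The MDP is specified by bits $u_{j,i}$, for $j\in[k]$ and $i\in[2r]$, and one further bit $g$.

1. The first step leads to $(0,\text{armed})$ with probability $4\epsilon$, whatever the action. We say that the episode *enters*. Otherwise it stays idle and ends with loss $0$.
2. The next $2rk$ steps form $k$ blocks of $2r$ positions. At position $i$ of block $j$, playing action $1$ while armed replaces $b$ by $b\oplus u_{j,i}$ and makes the state spent. We say that it *probes* $(j,i)$. All other choices leave $(b,f)$ unchanged. The last transition of a block also resets $f$ to armed.
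3. Any remaining steps before the last leave the state unchanged. The last step leads from $(b,f)$ to a final state with loss $b\oplus g$.

An episode probes at most one position in each block.

**The policies and contexts.** For $z\in[2r]^k$, let $\pi_z$ play action $1$ exactly at position $z_j$ of each block $j$. These policies form $\Pi$, so $\ln|\Pi|=k\ln(2r)\le H$.

Let $\mathcal D$ be uniform on $4^k$ contexts. For a secret $z$, draw all bits $u^c_{j,i}$ independently and uniformly, and set
$$g^c=\bigoplus_{j=1}^ku^c_{j,z_j}.$$
Every resulting CMDP has $L(\pi_z)=0$.

**Two experiments.** Suppose an $\epsilon$-learner has $N+1<2^k/10$.

In experiment $E_z$, run it on the random CMDP above. Then draw one more context and play one test episode of $\hat\pi$, forced to enter. Given the CMDP and $\hat\pi$, the expected test loss is $L(\hat\pi)/(4\epsilon)$. The expected test loss in $E_z$ is therefore at most $1/4$.

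Experiment $E_0$ is the same, except that each of the $N+1$ context draws receives fresh, independent, uniform bits $(u,g)$. Its expected test loss is exactly $1/2$, since $g$ is independent of everything preceding the final transition.

**Coupling.** Let $F_z$ be the event that a context is drawn twice, or that all positions $(j,z_j)$, $j\in[k]$, are probed during a single draw.

In $E_z$, any collection of a context's bits that omits some $u_{j,z_j}$ is jointly uniform, even if it contains $g$. Reveal the bits only when they are used. The two experiments can then be coupled to agree until $F_z$ occurs. Their expected test losses differ by at least $1/4$, so
$$\mathbb P_{E_0}[F_z]\ge1/4\qquad\text{for every }z.\tag{1}$$

**Averaging over the secret.** We first show that a draw has more than $r$ entering episodes with probability at most $2^{-k}$. This probability is zero for the test draw, and for every draw if $r=m$. Otherwise $r\ge22m\epsilon$ and $r\ge\sqrt H$, so $k\le r$ and the probability is at most
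$$\binom mr(4\epsilon)^r\le\left(\frac{4em\epsilon}r\right)^r\le2^{-r}\le2^{-k}.$$

If at most $r$ episodes enter, then at most half of each block is probed. The probed positions contain all of $(j,z_j)_{j\in[k]}$ for at most a $2^{-k}$ fraction of the vectors $z$.

Experiment $E_0$ does not depend on $z$. Averaging over uniform $z$ therefore gives
$$\mathbb E_z\,\mathbb P_{E_0}[F_z]\le\frac{(N+1)^2}{4^k}+\frac{2(N+1)}{2^k}<\frac1{100}+\frac15<\frac14 .$$
This contradicts (1). ∎

### D.2 Proof of Proposition 12

Take $n$ equally likely contexts and $K$ actions, and let $\Pi$ contain all maps from contexts to actions. Each context $c$ has an independent uniform secret action $a_c$. Its reward is Bernoulli with mean $1/2+\Delta$, where $\Delta=5\epsilon\le1/4$. All other rewards are Bernoulli with mean $1/2$.

Put $t=K/(128\Delta^2)$. Suppose the learner uses at most $nt/8$ expected episodes on every such instance. Let $N_c$ count its episodes in context $c$. Markov's inequality gives
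$$\frac1n\sum_c\mathbb P[N_c>t]\le\frac18.$$

Fix $c$, and stop the interaction just before its $(\lfloor t\rfloor+1)$-st episode in $c$, if there is one. Let $P_a$ be the law of the stopped transcript, including any output, when $a_c=a$. Let $P_0$ be its law when every action in $c$ has mean $1/2$. In both cases, average over the other contexts' secrets.

Let $N_{c,a}$ count the plays of $a$ in $c$ in this transcript. The chain rule gives
$$\mathrm{KL}(P_0\Vert P_a)\le4\Delta^2\,\mathbb E_0N_{c,a},\qquad\text{and}\qquad\sum_aN_{c,a}\le t.$$
By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_aP_a[N_c\le t,\ \hat\pi(c)=a]\le\frac1K+\sqrt{\frac{2\Delta^2t}K}\le\frac58 .$$

Averaged over contexts, the output thus misses the secret action with probability at least $1/4$. Its expected suboptimality is at least $\Delta/4>\epsilon$. An $\epsilon$-learner must therefore use more than $nt/8=\Omega(nK/\epsilon^2)$ expected episodes on some instance. ∎
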